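# The least cost of real pre-activations, and an intersection theorem for arbitrary subsets of the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact range of the ratio $\Gamma=\alpha_r/\alpha_c$ between the storage capacities of a complex perceptron with and without real pre-activations, as the allowed weights vary over all compact subsets of the sphere. At every margin $\kappa\in\mathbb R$ the range is $[0,1/(1+\alpha_*(\sqrt2\kappa))]$, where $\alpha_*$ is the capacity of the real spherical perceptron. At zero margin, real pre-activations therefore cost at least two thirds of the capacity, whatever the weight set. The proof rests on an intersection theorem that needs no convexity. If two subsets of a high-dimensional sphere nearly meet random subspaces of complementary dimensions, then a random rotation of one nearly meets the other.

**AMS MSC Classifications (2020):** 82B44, 60D05, 52A23, 82C32

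## 1 Introduction

Gracyk [Gr] compares the capacity $\alpha_c$ of a complex perceptron with the capacity $\alpha_r$ left when the pre-activations must be real. He derives an expression for $\Gamma=\alpha_r/\alpha_c$ by the replica method, under additional hypotheses, and observes that $0\le\Gamma\le1$. He also points out that the calculation is tied to one flat geometry on the weights.

We ask whether another geometry could make real pre-activations cheap. The weights might lie on a curved manifold, a torus of phases, a set of sparse vectors or a fractal. We have no formula for either capacity in this generality. Nevertheless, we determine the best possible bound on their ratio.

**Our contributions.** We prove the following.

i. Every weight class satisfies $\alpha_c\ge(1+\alpha_*(\sqrt2\kappa))\,\alpha_r$, at positive and negative margins alike (Theorem 1).

ii. Every ratio allowed by this bound occurs, so the bound cannot be improved (Theorem 1).

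iii. Arbitrary compact sets $A,B$ in the unit sphere of $\mathbb R^n$ satisfy
$$\mathbb E\,d(A,QB)\le \mathbb E\,d(A,L_a)+\mathbb E\,d(B,L_{n-a})+o(1),$$
where $Q$ is a random rotation and $L_a$ is the unit sphere of a random $a$-dimensional subspace (Theorem 2).

**Additional discussion.** Storing $P$ patterns with real pre-activations means satisfying $P$ inequalities and $P$ equations. By (iii), a set that survives $P$ random equations does as well against further random constraints as the whole unit sphere of $\mathbb R^P$. That sphere stores $\alpha_*P$ patterns. So the $P$ equations can be traded for $\alpha_*P$ further inequalities.

**Related work.** The real spherical capacity was found by Cover [Co] at zero margin and by Gardner [Ga] at positive margin, with proofs in [ST, St1]. Variational formulas for the spherical and Ising perceptrons have appeared recently [OA], and [CCGM] gives bounds beyond convexity. We do not use these formulas.

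The closest predecessors of Theorem 2 are Gordon's escape theorem [Go] and the approximate kinematic formula of Amelunxen, Lotz, McCoy and Tropp [ALMT]. Gordon's theorem allows an arbitrary set, and gives a condition for a random subspace to miss it. The kinematic formula also guarantees intersections, but for convex cones; see also [St2, HR]. Vershynin [Ve] passes from sections of symmetric convex bodies to their random intersections, bounding diameters from above with unspecified constants. To our knowledge, no sharp sufficient condition of this kind was known for the near intersection of two arbitrary sets.

Our proof borrows several ideas. Comparing a merged system with a split one is due to Guerra and Toninelli [GT], and we exchange one constraint at a time as in [BGT]. The deep input is Panchenko's description [P1, P2] of arrays obeying the Ghirlanda–Guerra identities [GG]. These identities are also combined with the addition of single Gaussian rows in [Xi]. Lemma 2 follows the principle that a small perturbation symmetrizes overlap matrices [P3]. Lemma 3 uses a sharp threshold of the type proved for the cube in [Ta, Xu, NS], and an argument on Gaussian maxima from [CCK].

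## 2 Notations and conventions

We identify $\mathbb C^N$ with $\mathbb R^{2N}$, so that $x\cdot y=\operatorname{Re}x^\dagger y$. The unit sphere of $\mathbb R^n$ is $\mathbb S^{n-1}$. We write $d(A,B)$ for the least Euclidean distance between two compact subsets of it, with value $2$ if either is empty.

A *random rotation* is Haar distributed on $SO(n)$. The symbols $L_a,L'_b$ denote the unit spheres of independent uniformly random subspaces of dimensions $a,b$. A *Gaussian matrix* has independent real $N(0,1)$ entries. Vector inequalities and positive parts are taken coordinatewise. We write $\Phi$ for the normal distribution function and $\bar\Phi=1-\Phi$. Positive constants $c,C$ may change between occurrences.

A function on a product of two unit spheres is *admissible* if
$$|F(x,y)-F(x',y')|\le|x-x'|+|y-y'|.$$
Its oscillation is then at most $4$.

## 3 Background

A *weight class* is a sequence of nonempty compact subsets $S_N$ of the unit sphere of $\mathbb C^N$. Given independent patterns $z^\mu\sim\mathcal{CN}(0,I_N)$, the pre-activations are $\Psi^\mu=\theta^\dagger z^\mu$. This is the normalization $\Theta=\sqrt N\theta$, $\|\Theta\|^2=N$ at which [Gr] evaluates capacities. The version spaces are
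$$V_c=\{\theta\in S_N:\operatorname{Re}\Psi^\mu\ge\kappa,\ \mu\le P\},\qquad V_r=\{\theta\in V_c:\operatorname{Im}\Psi^\mu=0,\ \mu\le P\}.$$

The capacity $\alpha_c$ is the supremum of the $\alpha\ge0$ such that $\mathbb P(V_c\ne\emptyset)\to1$ when $P=\lfloor\alpha N\rfloor$. We define $\alpha_r$ from $V_r$ in the same way. Likewise, $\alpha_*(k)$ is the supremum of the $\alpha$ such that $G\theta\ge k\mathbf 1$ has a solution in $\mathbb S^{n-1}$ with probability tending to one, for a Gaussian $\lfloor\alpha n\rfloor\times n$ matrix $G$.

For $k\ge0$ and $g\sim N(0,1)$, it is known [Ga, ST, St1] that
$$\alpha_*(k)=1/\mathbb E(k-g)_+^2.\tag{3.1}$$
By monotonicity, $\alpha_*(k)>0$ for all $k$. All these capacities are finite, by (C.4) below.

Besides Gaussian concentration, we use the following results.

**(F1) Nets and singular values.** For $r\le1$, any subset of $\mathbb S^{d-1}$ contains an $r$-net of at most $(3/r)^d$ points. A cap of Euclidean radius $r$ has measure at least $(r/3)^d$. For $m\le d$, all singular values of a Gaussian $m\times d$ matrix lie within $\sqrt m+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [DS].

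**(F2) Concentration of rotations** [Me, Ch. 5]. If $f$ is $1$-Lipschitz on $SO(n)^2$ in the Hilbert–Schmidt metric, then $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-cnt^2}$.

**(F3) Gordon's inequality** [Go]. Let $\theta,v$ range over compact subsets of unit spheres, let $\psi$ be continuous, and let $g,g'$ be independent standard Gaussian vectors. Then
$$\mathbb E\min_\theta\max_v\,[v\cdot G\theta+\psi(v)]\ge\mathbb E\min_\theta\max_v\,[g\cdot v+g'\cdot\theta+\psi(v)].$$

**(F4) Ghirlanda–Guerra arrays** [P1; P2, Ch. 2]. Let $(R_{ll'})_{l,l'\ge1}$ be a random real positive semidefinite array with unit diagonal, whose law is invariant under finite permutations of the indices. Suppose that
$$\ell\,\mathbb E f\psi(R_{1,\ell+1})=\mathbb Ef\;\mathbb E\psi(R_{12})+\sum_{l=2}^{\ell}\mathbb Ef\psi(R_{1l})\tag{3.2}$$
for all $\ell\ge2$ and all bounded measurable $\psi$ and $f=f((R_{ll'})_{l,l'\le\ell})$. Then $R_{12}\ge0$ almost surely (Talagrand's positivity principle). Moreover, for any finitely supported laws on $[0,1]$ converging weakly to the law of $R_{12}$, the overlap arrays of the corresponding Ruelle cascades converge in law to $R$ off the diagonal.

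**(F5) The cascade recursion** [P2, Ch. 2]. Let $\zeta$ have atoms $0=q_0<\dots<q_r=1$, and put $\zeta_i=\zeta([0,q_i])$. Let $\langle\cdot\rangle$ be the average under the Ruelle cascade with overlap law $\zeta$, and let $Y$ be an independent centered Gaussian field whose covariance is the overlap. For continuous $w\ge0$ of at most quadratic growth, $\mathbb E\log\langle e^{-w(Y)}\rangle=X_0(0)$, where
$$X_r=-w,\qquad X_i(y)=\zeta_i^{-1}\log\mathbb E\exp\big(\zeta_iX_{i+1}(y+\sqrt{q_{i+1}-q_i}\,g)\big).$$

## 4 Main result

We state the capacity bound first, followed by the geometric inequality behind it.

**Theorem 1.** *Let $\kappa\in\mathbb R$. Every weight class satisfies*
$$\alpha_c\ge\big(1+\alpha_*(\sqrt2\kappa)\big)\,\alpha_r.\tag{4.1}$$
*The set of ratios $\Gamma=\alpha_r/\alpha_c$ attained by weight classes with $\alpha_c>0$ is exactly*
$$[0,\Gamma_{\max}(\kappa)],\qquad \Gamma_{\max}(\kappa)=\frac1{1+\alpha_*(\sqrt2\kappa)}.$$

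**Theorem 2.** *There is a sequence $\varepsilon_n\to0$ with the following property. For positive integers $a+b=n$, every admissible $F$ on $\mathbb S^{n-1}\times\mathbb S^{n-1}$, and a random rotation $Q$,*
$$\mathbb E\min_{x\in\mathbb S^{n-1}}F(x,Qx)\le\mathbb E\min_{x\in L_a,\;y\in L'_b}F(x,y)+\varepsilon_n.\tag{4.2}$$
*In particular, all compact $A,B\subseteq\mathbb S^{n-1}$ satisfy*
$$\mathbb E\,d(A,QB)\le\mathbb E\,d(A,L_a)+\mathbb E\,d(B,L_b)+\varepsilon_n.\tag{4.3}$$

Inequality (4.3) is trivial if a set is empty. Otherwise it is (4.2) for $F(x,y)=d(x,A)+d(y,B)$, since $Q^{-1}$ has the law of $Q$. The theorems are proved in Appendices A and B.

### 4.1 Subsidiary results

The direction of all these inequalities comes from one observation.

**Claim.** *For $\beta>0$, the functional*
$$I_\beta(X)=\int_0^1\frac{dq}{\beta^{-1}+1-\mathbb E\max(X,q)}$$
*is convex on random variables $X$ with values in $[0,1]$.*

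Indeed, $X\mapsto\mathbb E\max(X,q)$ is convex, and $t\mapsto(\beta^{-1}+1-t)^{-1}$ is convex and increasing for $t\le1$.

The integral is a regularized form of the one in the Crisanti–Sommers formula [CS]. In Appendix C, $I_\beta(X)/2$ appears as the free energy cost of one soft linear equation when the overlap is $X$. The Claim then says that one equation on a mixture of two vectors costs no more than the corresponding mixture of separate equations. This leads to the first lemma.

**Lemma 1 (merging equations).** *Fix $C_0$. Let $m=m_1+m_2$, $p=m_1/m$ and $d_1,d_2\le C_0m$. Let $G_i$ and $G_i'$ be independent Gaussian matrices of sizes $m\times d_i$ and $m_i\times d_i$. For every continuous $H$ on $\mathbb S^{d_1-1}\times\mathbb S^{d_2-1}$,*
$$\mathbb E\min_{u,v}\Big[H(u,v)+\frac{|\sqrt p\,G_1u-\sqrt{1-p}\,G_2v|^2}m\Big]\le\mathbb E\min_{u,v}\Big[H(u,v)+\frac{|G_1'u|^2+|G_2'v|^2}m\Big]+o(1)$$
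*as $m\to\infty$, uniformly in $H,p,d_1,d_2$.*

The other two lemmas connect Theorem 2 with the complex perceptron.

**Lemma 2 (separating real and imaginary parts).** *Fix $k\in\mathbb R$ and put $w_k(y_1,y_2)=(k-y_1)_+^2+y_2^2$. Let $g^\mu,\tilde g^\mu$ be independent standard Gaussian vectors in $\mathbb R^{2N}$. For every weight class and $P\le2N$,*
$$\mathbb E\min_{\theta\in S_N}\sum_{\mu\le P}w_k(g^\mu\cdot\theta,\;g^\mu\cdot i\theta)=\mathbb E\min_{\theta\in S_N}\sum_{\mu\le P}w_k(g^\mu\cdot\theta,\;\tilde g^\mu\cdot\theta)+o(N).$$

**Lemma 3 (from approximate to exact storage).** *Fix $k\in\mathbb R$ and $\epsilon\in(0,1)$. Consider a sequence of nonempty compact sets $S\subseteq\mathbb S^{n-1}$ and Gaussian $P\times n$ matrices $G$, with $P\to\infty$. Suppose that*
$$P^{-1/2}\min_{\theta\in S}|(k\mathbf 1-G\theta)_+|\to0\quad\text{in probability}.$$
*Then, with probability tending to one, some $\theta\in S$ satisfies $(G\theta)_\mu\ge k$ for all $\mu\le(1-\epsilon)P$.*

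The three lemmas are proved in Appendix C, independently of the theorems.

### 4.2 Analysis and closed forms of main result

For $\kappa\ge0$, formula (3.1) gives
$$\Gamma_{\max}(\kappa)=\frac{M(\kappa)}{1+M(\kappa)},\qquad M(\kappa)=(1+2\kappa^2)\Phi(\sqrt2\kappa)+\frac{\kappa e^{-\kappa^2}}{\sqrt\pi}.$$
Thus $\Gamma_{\max}(0)=1/3$, $\Gamma_{\max}(1/2)\approx0.576$ and $\Gamma_{\max}(1)\approx0.748$. In particular, the ratio $1/2$ suggested by counting parameters is impossible at zero margin.

The upper bound $1$ of [Gr] is never attained, although $\Gamma_{\max}(\kappa)\to1$ as $\kappa\to\infty$. As $\kappa\to-\infty$ we have $\alpha_*\to\infty$ [MZZ], so $\Gamma\to0$ uniformly over weight classes.

### 4.3 Additional discussion of main result

**Relation to Gordon's theorem.** Let $S$ be nonempty and compact, and let $f$ be $1$-Lipschitz. Taking $F(x,y)=d(x,S)+f(y)$ in (4.2) gives
$$\mathbb E\min_{QS}f\le\mathbb E\min_{L_b}f+\mathbb E\,d(S,L_{n-b})+\varepsilon_n.$$
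So a set that survives $b$ random equations does as well as the unit sphere of $\mathbb R^b$ on every randomly oriented Lipschitz objective.

Write $\omega(S)=\mathbb E\max_{\theta\in S}g\cdot\theta$ for the Gaussian width. For linear $f$ the inequality becomes
$$\mathbb E\,d(S,L_{n-b})\ge\frac{\sqrt b-\omega(S)}{\sqrt n}-o(1).$$
This is Gordon's escape threshold in the proportional regime.

**The dimension count is optimal.** Fix $t\in(0,1)$. Let $A=B$ be the unit sphere of a subspace of dimension $d=\lfloor(1-t)n/2\rfloor+1$. Both sets meet every subspace of dimension at least $(1+t)n/2$. A net argument gives
$$\mathbb P(d(A,QB)\le r)\le C^nr^{n-2d},$$
which tends to zero for small fixed $r$. Hence $a+b=n$ cannot be relaxed to $a+b\approx(1+t)n$.

**There is no converse.** Let $A$ be a cap of radius $1/2$ and $B$ a $1/2$-net of the sphere with at most $6^n$ points. Then $A$ always meets $QB$. By a union bound, $\mathbb E\,d(B,L_{n-a})\to0$ forces $a=o(n)$. In that case $\mathbb E\,d(A,L_a)\ge\sqrt2-\tfrac12-o(1)$.

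## 5 Conclusions and limitations

No weight set makes real pre-activations cheaper than they are on a real sphere. This follows from an intersection inequality valid for all compact subsets of the sphere.

The proof passes to a limit in order to use (F4), so it gives no rate for $\varepsilon_n$. Theorem 2 gives near intersection only, whereas Theorem 1 concerns exact storage. We assume Gaussian patterns and weights of a fixed norm. At negative margins we identify the optimal constant in terms of $\alpha_*$ without evaluating $\alpha_*$.

## A Proof of Theorem 1

Put $k=\sqrt2\kappa$, $\alpha_*=\alpha_*(k)$ and $n=2N$. The vectors $g^\mu=\sqrt2z^\mu$ are standard Gaussian in $\mathbb R^n$, and
$$\sqrt2\operatorname{Re}\Psi^\mu=g^\mu\cdot\theta,\qquad\sqrt2\operatorname{Im}\Psi^\mu=g^\mu\cdot i\theta.$$

### A.1 Part I: the lower bound on $\alpha_c$

We may assume $\alpha_r>0$. Fix $0<\alpha<\alpha_r$ and $0<\alpha'<\alpha_*$, and set $P=\lfloor\alpha N\rfloor$ and $P'=\lfloor\alpha'P\rfloor$. Almost surely, $2N$ independent Gaussian equations have no unit solution in $\mathbb R^{2N}$. Hence $\alpha<2$.

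The minimum on the left of Lemma 2 vanishes with probability tending to one. It is bounded by the value at a fixed $\theta$, which has $L^2$ norm $O(N)$. Its mean is therefore $o(N)$. Lemma 2 gives
$$\mathbb E\min_{\theta\in S_N}\big[|(k\mathbf 1-G\theta)_+|^2+|G'\theta|^2\big]=o(N)\tag{A.1}$$
for independent Gaussian $P\times n$ matrices $G,G'$.

Let $G''$ be an independent Gaussian $P'\times n$ matrix. For a sequence $\delta_N\to0$, define
$$A=\{\theta\in S_N:|(k\mathbf 1-G\theta)_+|\le\delta_N\sqrt N\},\qquad B=\{\theta\in\mathbb S^{n-1}:G''\theta\ge k\mathbf 1\}.$$
If $\delta_N\to0$ slowly enough, (A.1) shows that with probability tending to one some $\theta\in A$ has $|G'\theta|\le\delta_N\sqrt N$. By (F1) and $\alpha<2$, the least singular value of $G'$ is at least $c\sqrt N$ with probability tending to one. So this $\theta$ is within $o(1)$ of the unit sphere of $\ker G'$. That kernel is uniformly distributed and independent of $A$. Hence
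$$\mathbb E\,d(A,L_{n-P})\to0.$$

The restriction of $G''$ to an independent $P$-dimensional subspace is a Gaussian $P'\times P$ matrix. Since $\alpha'<\alpha_*$,
$$\mathbb E\,d(B,L_P)\to0.$$

Apply (4.3) conditionally on $G,G''$. The pair $(A,QB)$ has the law of $(A,B)$, so $\mathbb E\,d(A,B)\to0$. In particular, both sets are nonempty with probability tending to one. A point $\theta\in A$ nearest to $B$ then satisfies
$$|(k\mathbf 1-G''\theta)_+|\le\|G''\|\,d(A,B)=o(\sqrt N)\quad\text{in probability}.$$

Thus Lemma 3 applies to $S_N$ and the $P+P'$ rows of $G$ and $G''$. It gives $\alpha_c\ge\alpha(1+\alpha')$. Letting $\alpha\uparrow\alpha_r$ and $\alpha'\uparrow\alpha_*$ proves (4.1).

### A.2 Part II: every allowed ratio occurs

Fix $\rho\in(0,1]$ and $d=\lceil\rho N\rceil$. First take the real sphere $S_N=\mathbb S^{d-1}\subset\mathbb R^N\subset\mathbb C^N$. Since $d$ runs through all large integers, $\alpha_c=\rho\alpha_*$.

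For real weights, the inequalities depend only on $\operatorname{Re}z^\mu$ and the equations only on $\operatorname{Im}z^\mu$. The equations therefore leave the unit sphere of a $(d-P)$-dimensional space that is independent of the inequalities. So $\mathbb P(V_r\neq\emptyset)\to1$ whenever $\alpha<\alpha_*(\rho-\alpha)$. Together with (4.1), this gives
$$\alpha_r=\frac{\rho\alpha_*}{1+\alpha_*}.$$

Now add a finite set $E_N\subset\mathbb S^{N-1}$ to $S_N$. Almost surely none of its points solves the first equation, so $\alpha_r$ does not change.

Apply (C.7) below to each row, with margins $k$ and $k+\eta$, and let $\eta\downarrow0$. This shows that, up to a null event, the inequalities are strictly solvable on $\mathbb S^{N-1}$ whenever they are solvable there. We may therefore choose $E_N$ so dense that, for every $P\le N^2$, the probabilities of solvability on $E_N$ and on $\mathbb S^{N-1}$ differ by at most $1/N$.

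The enlarged class has $\alpha_c=\alpha_*$, and hence $\Gamma=\rho/(1+\alpha_*)$. The class $(E_N)$ alone has $\Gamma=0$. $\square$

## B Proof of Theorem 2

The right side of (4.2) imposes $b$ equations on $x$ and $a$ equations on $y$. The left side imposes the $n$ joint equations $y=Qx$. Lemma 1 turns separate equations into joint Gaussian ones, and a small proportion of Gaussian rows are nearly orthogonal. We therefore make the exchange in small blocks.

### B.1 Part I: one block

Fix $\eta,\delta\in(0,1)$ and put $\gamma=\eta/4$. For unit vectors $u\in\mathbb R^{d_1}$ and $v\in\mathbb R^{d_2}$, let $u^+,v^+$ be their last $m$ coordinates and $u^-,v^-$ the others. Define
$$\mathcal N=\{(u,v):u^+\cdot v^+\ge(1-\eta)(1-|u^-||v^-|)-\delta\}.$$

**Lemma 4.** *With the parameters of Lemma 1, suppose that*
$$\frac m{d_i}\le\Big(\frac\gamma8\Big)^2,\qquad pd_1\ge m,\qquad\Big|\sqrt{\frac{(1-p)d_2}{pd_1}}-1\Big|\le\frac\gamma2.\tag{B.1}$$
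*Let $Q_i$ be independent random rotations of $\mathbb R^{d_i}$. Uniformly over admissible $H$,*
$$\mathbb E\min_{(u,v)\in\mathcal N}H(Q_1u,Q_2v)\le\mathbb E\min_{L_{d_1-m_1}\times L'_{d_2-m_2}}H+o(1).\tag{B.2}$$

*Proof.* Let $(u_*,v_*)$ minimize
$$H(u,v)+\frac{16}{\delta^2m}\,|\sqrt p\,G_1u-\sqrt{1-p}\,G_2v|^2.$$
Apply Lemma 1 to $\delta^2H/16$, and restrict the minimum on its right side to $\ker G_1'\times\ker G_2'$. This shows that $\mathbb EH(u_*,v_*)$ is at most the right side of (B.2).

Since $d_i>m$, the penalty vanishes at some pair of unit vectors. The oscillation of $H$ is at most $4$, so
$$|\sqrt p\,G_1u_*-\sqrt{1-p}\,G_2v_*|\le\tfrac\delta2\sqrt m\le\tfrac\delta2\sqrt{pd_1}.\tag{B.3}$$

Write $G_i=\Sigma_iO_i$ with $\Sigma_i=(G_iG_i^{\mathsf T})^{1/2}$. The rows of $O_i$ form a uniform orthonormal frame, which we realize as the last $m$ rows of $Q_i^{-1}$. By (F1), with probability tending to one, $\|\Sigma_i/\sqrt{d_i}-I\|\le\gamma/4$ for $i=1,2$. On this event, (B.1) shows that both matrices
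$$\frac{\sqrt p\,\Sigma_1}{\sqrt{pd_1}},\qquad\frac{\sqrt{1-p}\,\Sigma_2}{\sqrt{pd_1}}$$
are within $\gamma$ of $I$ in operator norm.

Put $u=Q_1^{-1}u_*$, $v=Q_2^{-1}v_*$, $e=|u^+-v^+|$ and $t=|u^+|+|v^+|$. Then (B.3) gives $e\le\gamma t+\delta/2$. Also $e\le t\le2$. With $r_1=|u^-|$ and $r_2=|v^-|$, we have
$$2(1-r_1r_2-u^+\cdot v^+)=e^2+(r_1-r_2)^2\le e^2+|r_1^2-r_2^2|\le2et,$$
$$1-r_1r_2\ge\tfrac12(|u^+|^2+|v^+|^2)\ge\tfrac14t^2.$$
Therefore
$$1-r_1r_2-u^+\cdot v^+\le\gamma t^2+\delta\le\eta(1-r_1r_2)+\delta,$$
which says that $(u,v)\in\mathcal N$. The exceptional event contributes at most four times its probability. $\square$

### B.2 Part II: assembling the rotation

It suffices to prove (4.2) with error $o(1)$ along any sequence of instances with $n\to\infty$ and $a/n\to\rho\in[0,1]$. Suppose first that $0<\rho<1$.

Fix $\eta\in(0,1)$, and then a small $\epsilon>0$ depending on $\eta$ and $\rho$. Choose an integer $J\ge1$ with
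$$(1-\epsilon)^J\log(3/\eta)\le\eta,\tag{B.4}$$
and put $\delta=\eta/J$. These parameters stay fixed as $n\to\infty$. For $0\le j\le J$, let
$$a_j=\lfloor(1-\epsilon)^ja\rfloor,\qquad b_j=\lfloor(1-\epsilon)^jb\rfloor,\qquad n_j=a_j+b_j.$$

At stage $j$, split a vector $x\in\mathbb R^n$ into its first $n_j$ coordinates $x^-$ and the rest $x^+$. Let $\mathcal D_j$ be the set of pairs of unit vectors such that $x^-$ is supported on the first $a_j$ coordinates, $y^-$ is supported on the first $b_j$, and
$$x^+\cdot y^+\ge(1-\eta)(1-|x^-||y^-|)-j\delta.\tag{B.5}$$
For independent random rotations $U,U'$, put
$$M_j=\mathbb E\min_{(x,y)\in\mathcal D_j}F(Ux,U'y).$$
Then $M_0$ is the expectation on the right of (4.2).

**Step 1: $M_{j+1}\le M_j+o(1)$.** For unit $u,v\in\mathbb R^{n_j}$, define
$$H(u,v)=\min F\big(U(r_1u,x^+),\,U'(r_2v,y^+)\big).$$
The minimum is over $r_1,r_2\ge0$ and $x^+,y^+$ such that $r_1^2+|x^+|^2=r_2^2+|y^+|^2=1$ and (B.5) holds with $|x^-|=r_1$, $|y^-|=r_2$.

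The random function $H$ is admissible, and its law is invariant under separate rotations of its arguments. Consequently, its expected minimum over the unit spheres of any subspaces of dimensions $a_j,b_j$, chosen independently of $U,U'$, equals $M_j$.

Set
$$m_1=b_j-b_{j+1},\quad m_2=a_j-a_{j+1},\quad m=n_j-n_{j+1},\quad d_1=a_{j+1}+m,\quad d_2=b_{j+1}+m.$$
Restrict $u$ to the first $a_{j+1}$ and last $m$ coordinates of $\mathbb R^{n_j}$. Restrict $v$ to the first $b_{j+1}$ and last $m$. These spaces have dimensions $d_1,d_2$, and $d_1-m_1=a_j$, $d_2-m_2=b_j$. As $n\to\infty$,
$$p\to1-\rho,\qquad\frac m{n_j}\to\epsilon,\qquad\frac{d_1}{n_j}\to\rho+(1-\rho)\epsilon,\qquad\frac{d_2}{n_j}\to1-\rho+\rho\epsilon.$$
Both $pd_1/n_j$ and $(1-p)d_2/n_j$ thus tend to $\rho(1-\rho)+O(\epsilon)$. So (B.1) holds for large $n$ if $\epsilon$ is small enough, and we may take $C_0=2/\epsilon$.

Apply Lemma 4 conditionally on $U,U'$. By invariance, $\mathbb E\min_{\mathcal N}H\le M_j+o(1)$.

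Take $(u,v)\in\mathcal N$ and any $r_1,r_2,x^+,y^+$ allowed in the definition of $H$. Then
$$\begin{aligned}x^+\cdot y^++r_1r_2\,u^+\cdot v^+&\ge(1-\eta)\big[1-r_1r_2+r_1r_2(1-|u^-||v^-|)\big]-(j+1)\delta\\&=(1-\eta)\big(1-|r_1u^-||r_2v^-|\big)-(j+1)\delta.\end{aligned}$$
Hence $((r_1u,x^+),(r_2v,y^+))\in\mathcal D_{j+1}$. It follows that $M_{j+1}\le\mathbb E\min_{\mathcal N}H$, which completes the step.

**Step 2: the remaining $n_J$ coordinates.** Let $(x,y)$ minimize $F(Ux,U'y)$ over $\mathcal D_J$. By (F2), for large $n$ the minimum is at most $M_J+\eta$ with probability at least $1/2$.

Let $W$ be an independent random rotation of the first $n_J$ coordinates. By (F1) and (B.4), the event
$$x^-\cdot Wy^-\ge(1-\eta)|x^-||y^-|$$
has conditional probability at least $(\eta/3)^{n_J}\ge e^{-\eta n}$. On this event, (B.5) gives $x\cdot Wy\ge1-2\eta$. Hence $|x-Wy|\le2\sqrt\eta$, and
$$F(Ux,U'W^{-1}x)\le F(Ux,U'y)+2\sqrt\eta.$$

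Put $f(U,U')=\min_xF(Ux,U'x)$. Since $(U,U'W^{-1})$ has the law of $(U,U')$,
$$\mathbb P\big(f\le M_J+\eta+2\sqrt\eta\big)\ge\tfrac12e^{-\eta n}.$$
The function $f$ is $\sqrt2$-Lipschitz. By (F2) and Step 1,
$$\mathbb Ef\le M_J+C\sqrt\eta+o(1)\le M_0+C\sqrt\eta+o(1),$$
with $C$ absolute. Since $\mathbb Ef$ is the left side of (4.2), letting $\eta\to0$ settles the case $0<\rho<1$.

**Step 3: the endpoints.** Suppose $\rho=0$. Fix a small $t>0$ and replace $(a,b)$ by $(a',n-a')$, where $a'=\lceil tn\rceil$. Enlarging $L_a$ to $L_{a'}$ cannot increase the minimum on the right of (4.2). Next, pass from the span of $L'_b$ to a uniformly random subspace of it of dimension $n-a'$. The minimizing $y$ lies at mean distance at most $\sqrt{2(a'-a)/b}$ from the new unit sphere.

The expected minimum therefore increases by at most $\sqrt{2t}+o(1)$. Apply the case already proved and let $t\to0$. The case $\rho=1$ is symmetric. $\square$

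## C Additional proofs

### C.1 The cost of one row

We use the standard Ghirlanda–Guerra perturbation [P2, Ch. 3]. We include the estimate because it must be uniform in the underlying set.

Let $\nu$ be a probability measure on a finite set $\Omega$. A *kernel* is a real symmetric positive semidefinite function on $\Omega^2$ with unit diagonal. Powers of kernels are kernels, by Schur's product theorem.

Given kernels $K^{(1)},K^{(2)},\dots$, take independent centered Gaussian fields $h_j$ with these covariances, and independent $\xi_j$ uniform on $[1,2]$. Put
$$h=s\sum_{j\ge1}2^{-j}\xi_jh_j.$$
Let $\mathbb E_h$ denote expectation with $\xi$ fixed. Let $\langle\cdot\rangle$ average over independent replicas $\sigma^l$ drawn from the probability measure proportional to $e^h\nu$. By Jensen's inequality,
$$0\le\mathbb E_h\log\int e^h\,d\nu\le s^2.\tag{C.1}$$

Writing $K_{ll'}=K^{(j)}(\sigma^l,\sigma^{l'})$, define
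$$\Delta_j(\xi)=\sup\Big|\ell\,\mathbb E_h\langle fK_{1,\ell+1}\rangle-\mathbb E_h\langle f\rangle\,\mathbb E_h\langle K_{12}\rangle-\sum_{l=2}^\ell\mathbb E_h\langle fK_{1l}\rangle\Big|.$$
The supremum is over $\ell\ge2$ and functions $|f|\le1$ of the first $\ell$ replicas.

**Lemma 5.** *If $s\ge4^j$, then $\mathbb E_\xi\Delta_j\le21\cdot2^js^{-1/2}$.*

*Proof.* Put $t_0=s2^{-j}$ and $t=t_0\xi_j$. Gaussian integration by parts gives
$$\mathbb E_h\langle f\,h_j(\sigma^1)\rangle=t\,\mathbb E_h\Big\langle f\Big(\sum_{l=1}^\ell K_{1l}-\ell K_{1,\ell+1}\Big)\Big\rangle,\qquad\mathbb E_h\langle h_j\rangle=t(1-\mathbb E_h\langle K_{12}\rangle).$$
Hence $\Delta_j\le t_0^{-1}\mathbb E_h\langle|h_j-\mathbb E_h\langle h_j\rangle|\rangle$.

Fix the other $\xi_i$. View $\varphi=\log\int e^hd\nu$ and $\bar\varphi=\mathbb E_h\varphi$ as convex functions of $t\in[0,3t_0]$. There $0\le\bar\varphi'\le6t_0$, and the Gaussian Poincaré inequality gives $\mathbb E_h|\varphi-\bar\varphi|\le2s$.

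The average of $\bar\varphi''=\mathbb E_h\langle(h_j-\langle h_j\rangle)^2\rangle$ over $[t_0,2t_0]$ is at most $6$. For $y=\sqrt s\le t_0$, convexity gives
$$\mathbb E_h|\varphi'(t)-\bar\varphi'(t)|\le\bar\varphi'(t+y)-\bar\varphi'(t-y)+6s/y.$$
The average of the right side over $[t_0,2t_0]$ is at most $12y+6s/y=18\sqrt s$. Since $\varphi'=\langle h_j\rangle$, we obtain $\mathbb E_\xi\Delta_j\le(\sqrt6+18\sqrt s)/t_0$. $\square$

A *row* is a centered Gaussian field $Y$ on $\Omega$, independent of $h$, such that each $Y(\sigma)$ is standard normal in $\mathbb R$ or in $\mathbb R^2$. For continuous $w\ge0$ of at most quadratic growth, set
$$Z=\langle e^{-w(Y(\sigma))}\rangle,\qquad\mathcal G(Y)=\mathbb E_h\mathbb E_Y\log Z.$$

We need one continuity property. Jensen's inequality gives $0\le-\log Z\le\langle w(Y)\rangle$, so $\log Z$ is bounded in $L^2$ by a constant depending only on $w$. Each integer moment of $Z\in(0,1]$ is the mean of a fixed bounded continuous function of the covariances $\mathbb E_YY(\sigma^l)Y(\sigma^{l'})^{\mathsf T}$. Therefore, *if these covariance arrays converge in law, then $\mathbb E\log Z$ converges, and its limit depends only on the limiting law.* The same reasoning applies to cascades.

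**Lemma 6.** *Fix $\beta>0$ and $k\in\mathbb R$. In each case below, list the perturbing kernels in a fixed order. For all sufficiently large $s$, depending only on $\beta$ and $k$, the following hold for every $\Omega$ and $\nu$.*

*(i) Let $K_1,K_2$ be kernels, $p\in[0,1]$, and $K_0=pK_1+(1-p)K_2$. Perturb with all powers of these three kernels. For $w(y)=\beta y^2/2$ and scalar rows $Y_i$ with covariance $K_i$,*
$$\mathbb E_\xi\big[\mathcal G(Y_0)-p\,\mathcal G(Y_1)-(1-p)\,\mathcal G(Y_2)\big]\ge-1.$$

*(ii) Let $\Omega$ lie in the unit sphere of $\mathbb C^N$. Perturb with all powers of the kernels $\operatorname{Re}[(\theta^\dagger\theta')^r]$, $r\ge1$. For $w=\beta w_k$, $Y=(g\cdot\theta,g\cdot i\theta)$ and $\tilde Y=(g\cdot\theta,\tilde g\cdot\theta)$,*
$$\mathbb E_\xi|\mathcal G(Y)-\mathcal G(\tilde Y)|\le1.$$

*Proof.* Suppose one assertion fails along a sequence of instances with $s\to\infty$. Since $\mathcal G$ is uniformly bounded, there are sets of $\xi$, with probability bounded below, on which the integrand is below $-1/2$ in case (i), or above $1/2$ in case (ii).

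By Lemma 5, the sum $\sum_{j:4^j\le s}4^{-j}\Delta_j$ has mean at most $21s^{-1/2}$. We can thus choose $\xi$ in these sets so that $\Delta_j(\xi)\to0$ for every $j$. Pass to a subsequence along which the replica arrays converge jointly in law, and $p$ converges in case (i). All powers of each basic kernel were included, so each of the limiting arrays satisfies (3.2) for polynomial $\psi$ and continuous $f$. Hence it satisfies (3.2) in general.

(i) For a cascade as in (F5), put
$$\lambda(q)=\beta^{-1}+\int_q^1\zeta([0,t])\,dt=\beta^{-1}+1-\mathbb E\max(R_{12},q).$$
We use the Gaussian integral
$$\mathbb E\exp\Big(-\frac{z(y+\sqrt v\,g)^2}{2\lambda}\Big)=\Big(1+\frac{zv}\lambda\Big)^{-1/2}\exp\Big(-\frac{zy^2}{2(\lambda+zv)}\Big),$$
with $z=\zeta_i$, $v=q_{i+1}-q_i$ and $\lambda=\lambda(q_{i+1})$. Backward induction in (F5) gives
$$X_i(y)=-\frac{y^2}{2\lambda(q_i)}-\frac12\int_{q_i}^1\frac{dq}{\lambda(q)}.$$
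Thus $\mathbb E\log Z=-\frac12I_\beta(R_{12})$.

The functional $I_\beta$ is continuous under convergence in law. By (F4) and the continuity property, $\mathcal G(Y_i)\to-\frac12I_\beta(R^i_{12})$, where $R^i$ is the limiting array of $K_i$. Since $R^0_{12}=pR^1_{12}+(1-p)R^2_{12}$, the Claim shows that the integrand has a nonnegative limit. This is a contradiction.

(ii) We may also assume that the complex array $((\theta^l)^\dagger\theta^{l'})$ converges in law, say to $(c_{ll'})$. Positivity in (F4) gives $\operatorname{Re}(c_{12}^r)\ge0$ almost surely for every $r\ge1$. A complex number outside $[0,\infty)$ has a power with negative real part, so $c_{12}$ is real almost surely.

The covariance arrays of $Y$ and $\tilde Y$ differ only by the entries $\pm\operatorname{Im}((\theta^l)^\dagger\theta^{l'})$. They therefore have the same limit. Hence $\mathcal G(Y)-\mathcal G(\tilde Y)\to0$, again a contradiction. $\square$

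### C.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix $r\in(0,1)$. Cover the product of spheres by at most $(3/r)^{2C_0m}$ products of closed caps of radius $r$. Choose a minimizer of $H$ in each, and let $\Omega$ be the set of chosen points. Each matrix has mean squared operator norm $O(m)$. Restricting to $\Omega$ therefore changes either expected minimum by at most $Cr$, where $C$ depends only on $C_0$.

Use the kernels $K_1=u\cdot u'$ and $K_2=v\cdot v'$. The coordinates of $\sqrt p\,G_1u-\sqrt{1-p}\,G_2v$ are independent rows with covariance $K_0=pK_1+(1-p)K_2$.

Fix $\beta$ and take $s$ from Lemma 6(i). Define
$$f(i_0,i_1,i_2)=\mathbb E\log\sum_{\sigma\in\Omega}\exp\Big(h(\sigma)-\frac\beta2\Big[mH(\sigma)+\sum_YY(\sigma)^2\Big]\Big),$$
where the inner sum has $i_0,i_1,i_2$ independent rows with covariances $K_0,K_1,K_2$ respectively. Condition on these rows and apply Lemma 6(i) to their unperturbed Gibbs measure. This gives
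$$f(i_0+1,i_1,i_2)\ge p\,f(i_0,i_1+1,i_2)+(1-p)\,f(i_0,i_1,i_2+1)-1.$$
Iterating,
$$f(m,0,0)\ge\mathbb Ef(0,X,m-X)-m,\qquad X\sim\operatorname{Bin}(m,p).$$
Adding one row changes $f$ by an amount in $[-\beta/2,0]$, and $\mathbb E|X-m_1|\le\sqrt m$. Hence
$$f(m,0,0)\ge f(0,m_1,m_2)-m-\beta\sqrt m.\tag{C.2}$$

By (C.1), $-2f/(\beta m)$ is within $2(\log|\Omega|+s^2)/(\beta m)$ of the corresponding expected minimum over $\Omega$. So (C.2) proves the lemma with an error of at most
$$Cr+\frac{2+8C_0\log(3/r)}\beta+\frac2{\sqrt m}+\frac{4s^2}{\beta m}.$$
Let $m\to\infty$, then $\beta\to\infty$, then $r\to0$. $\square$

*Proof of Lemma 2.* Let $\Omega\subseteq S_N$ be an $r$-net of at most $(3/r)^{2N}$ points. Each energy is the squared distance from $M\theta$ to $([k,\infty)\times\{0\})^P$, for a matrix $M$ with $\mathbb E\|M\|^2=O(N)$. Restricting to $\Omega$ therefore changes its expected minimum by at most $CrN$.

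Form the expected log partition function on $\Omega$ at inverse temperature $\beta$, with the perturbation of Lemma 6(ii). Replace the rows $Y$ by rows $\tilde Y$ one at a time. Conditioning on the other rows shows that each replacement changes this quantity by at most $1$. By (C.1), the two expected minima differ by at most
$$CrN+\frac{P+2\log|\Omega|+2s^2}\beta.$$
Divide by $N$. Let $N\to\infty$, then $\beta\to\infty$, then $r\to0$. $\square$

### C.3 Proof of Lemma 3

Constants in this proof depend only on $k$. For independent standard Gaussian vectors $g^j$, let $\mathcal C_j=\{\theta:g^j\cdot\theta\ge k\}$, $j\ge0$. For a compact subset $B$ of the sphere, put $B_0=B$ and $B_j=B\cap\mathcal C_1\cap\dots\cap\mathcal C_j$. Define
$$\tau(B)=\min\{j\ge0:B_j=\emptyset\},\qquad T(B)=\mathbb E\tau(B),\qquad\pi(B)=\mathbb P(B_1=\emptyset).$$
We first show that $\tau$ concentrates, uniformly in the set and the dimension.

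**Step 1: a set with large $T$ rarely dies in one step.** For nonempty $B$, Gaussian concentration gives
$$\pi(B)\le\exp\big(-\tfrac12(\omega(B)-k)_+^2\big).\tag{C.3}$$
Let $G_t$ have rows $g^1,\dots,g^t$. The event $\tau(B)>t$ says that
$$\min_{\theta\in B}\ \max_{v\in\mathbb S^{t-1},\,v\ge0}v\cdot(k\mathbf 1-G_t\theta)\le0.$$
The left side is $1$-Lipschitz in $G_t$. For these $v$ we have $\max_vv\cdot y\ge|y_+|-|y_1|$, so by (F3) its mean is at least $c\sqrt t-C-\omega(B)$. Hence
$$\mathbb P(\tau(B)>t)\le\exp\big(-\tfrac12(c\sqrt t-C-\omega(B))_+^2\big).\tag{C.4}$$
Summing over $t$ gives $T(B)\le C(1+\omega(B)^2)$. With (C.3), this yields
$$\pi(B)\le Ce^{-T(B)/C}.\tag{C.5}$$

**Step 2: one constraint changes $T$ by $O(1)$.** For nonempty $B$, let $D=T(B)-T(B\cap\mathcal C_0)$. Then $D\ge0$ and $\mathbb ED=1$. Also $D=\mathbb E[X\mid\mathcal C_0]$, where $X=\tau(B)-\tau(B\cap\mathcal C_0)$.

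The indices $j<\tau(B)$ with $B_j\cap\mathcal C_0=\emptyset$ are exactly the last $X$ indices before $\tau(B)$. The sum of $\tau(B)-j$ over them is $X(X+1)/2$. Conditioning on $B_j$ in each term gives
$$\mathbb ED^2\le\mathbb EX^2\le2\,\mathbb E\sum_{j<\tau(B)}\pi(B_j)\,T(B_j).$$
By the strong Markov property at the first $j$ with $T(B_j)\le\ell$, the expected number of $j<\tau(B)$ with $T(B_j)\le\ell$ is at most $\ell$. Group the terms according to $\ell-1<T(B_j)\le\ell$ and use (C.5). We get
$$\mathbb ED^2\le C\sum_{\ell\ge1}\ell^2e^{-\ell/C}\le C.$$

**Step 3: concentration.** Take $B=S$, and write $\tau=\tau(S)$, $T=T(S)$ and $D_j=T(B_{j-1})-T(B_j)$. By Step 2,
$$\mathcal M_t=\sum_{j=1}^{t\wedge\tau}(1-D_j)=t\wedge\tau-T+T(B_{t\wedge\tau})$$
is a martingale with $\mathbb E\mathcal M_t^2\le CT$. It converges almost surely to $\tau-T$.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we also have $\mathbb Ee^{\lambda\mathcal M_t}\le e^{C\lambda^2t}$ for $\lambda\ge0$. On $\{\tau>t\}$ we have $\mathcal M_t\ge t-T$. Fatou's lemma and Markov's inequality now give
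$$\operatorname{Var}\tau\le CT,\qquad\mathbb P(\tau>t)\le\exp\Big(-\frac{(t-T)_+^2}{Ct}\Big).\tag{C.6}$$

**Step 4: raising the margin.** For every nonempty compact $B$ and all $k'<k''$,
$$\mathbb P\big(\max_{\theta\in B}g\cdot\theta\ge k''\big)\ge\frac{\bar\Phi(k'')}{\bar\Phi(k')}\,\mathbb P\big(\max_{\theta\in B}g\cdot\theta\ge k'\big).\tag{C.7}$$

Suppose first that $B$ is finite, so that the maximizer is almost surely unique. Fix $\theta\in B$ and write $g=y\theta+g^\perp$. Distinct unit vectors have inner product less than $1$. So $\theta$ is the unique maximizer exactly when $y$ exceeds a threshold $y_\theta\ge-\infty$ determined by $g^\perp$. Thus
$$\mathbb P\big(\max_Bg\cdot\theta\ge t\big)=\sum_{\theta\in B}\mathbb E\,\bar\Phi(\max(t,y_\theta)),$$
and (C.7) holds term by term. For compact $B$, use finite subsets increasing to a dense set, with $k'-\delta$ in place of $k'$, and then let $\delta\downarrow0$.

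**Step 5: conclusion.** By hypothesis, there are positive $\eta=\eta_P\to0$ such that, with probability at least $1/2$, some $\theta\in S$ has $|(k\mathbf 1-G\theta)_+|^2\le\eta^4P$. This $\theta$ meets the margin $k-\eta$ on at least $t=P-\lfloor\eta^2P\rfloor$ rows.

By symmetry, the first $t$ constraints are solvable in $S$ at margin $k-\eta$ with probability at least $\frac12\binom Pt^{-1}$. Apply (C.7) to each of these rows in turn, conditionally on the others. We obtain
$$\mathbb P(\tau>t)\ge\frac12\binom Pt^{-1}\Big(\frac{\bar\Phi(k)}{\bar\Phi(k-\eta)}\Big)^t=e^{-o(P)}.$$
The second bound in (C.6) forces $T\ge(1-o(1))P$. The first bound and Chebyshev's inequality then give $\mathbb P(\tau>(1-\epsilon)P)\to1$. $\square$
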